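\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dev}[1]{[\![#1]\!]}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}

\title{Online Scheduling Against Clairvoyant QoS\\ in Erasure-Coded Wireless Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A download from an erasure-coded data center ends when the last of $k$ servers has sent its chunk. Designs for heterogeneous systems usually pick these servers with fixed probabilities, with no guarantee relative to the best possible schedule. This paper gives such a guarantee for Poisson requests of finitely many types, with known rates, fixed transmit powers, and channels that are known on arrival. We propose an online non-preemptive policy that adjusts the probabilities by linear feedback and serves chunks in deadline order. Given any stationary schedule, even one that preempts and knows the future, the policy matches the latency distribution of every request type. It loses a factor $O(\chi\log^7(2MR/(\epsilon\delta)))$ in time, and a factor $3$ plus an additive $\delta$ in tail probability. Here $M$ is the number of servers, $1-\epsilon$ is the load, $R$ is the largest ratio of two transmission times, and $\chi$ is the largest such ratio at a single server. The loss does not otherwise depend on the code parameters, the placement, or the number of files and channel states. The policy is computed by convex programs of polynomial size. We also show that non-preemptive online policies can be forced to lose a factor $\Omega(\chi)$, all online policies a factor $\Omega(\log M)$, and fixed probabilities a factor $\Omega(M)$.
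\end{abstract}

\section{Introduction}
Erasure codes let a data center survive failures with little extra storage. They also give the scheduler a choice, since a file stored with an $(n,k)$ maximum distance separable (MDS) code can be recovered from any $k$ of $n$ servers. The user then waits for the slowest of $k$ queues, and those queues are shared with other files.

Latency in such systems has been studied through fork-join queues \cite{joshi} and through probabilistic scheduling \cite{xiang,tail}; see \cite{survey} for a survey. Policies with provably near-optimal delay are known when the download threads are statistically identical \cite{sun}. For heterogeneous files with a general placement, Xiang et al.\ \cite{xiang} observed that the optimal policy is unknown. They restricted attention to fixed request probabilities and optimized an upper bound on latency. Thomdapu and Rajawat \cite{source} carried this approach to wireless data centers, where the service time depends on the channel between user and server. They optimize quality of service (QoS) subject to Pollaczek--Khinchine (P-K) delay constraints, again with fixed probabilities.

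In this paper we ask what QoS such a data center can deliver under \emph{any} schedule, and how close a tractable policy can come. We assume Poisson requests with known rates, fixed powers, and channel states that are revealed on arrival. We show that probabilistic scheduling with linear feedback and deadlines matches any stationary clairvoyant schedule, for all request types and all latency quantiles at once. The loss in time is polylogarithmic in the number of servers, the range of transmission times and the inverse spare capacity, multiplied by the spread $\chi$ of transmission times at one server. The loss in probability is a factor $3$ and a small additive term. There is no further loss in $k$, although the latency is a maximum over $k$ dependent queues.

The closest guarantees concern jobs that need a single server. Asymptotically optimal policies are known in heavy traffic when the resources pool into one bottleneck \cite{ata,xie}. For adversarial arrivals, no bounded competitive ratio for mean flow time is possible under placement constraints \cite{garg}, and positive results give the servers extra speed \cite{im}. We assume neither pooling nor extra speed. Closest in method is the work of Bansal and Feldheim \cite{bf}, who use R\"acke's decomposition to balance unit balls that arrive on the edges of a regular graph. We take from them the idea of correcting random imbalance by oblivious routing. Our setting needs three further steps. We extend R\"acke's theorem \cite{racke} to flows with gains, because a chunk changes its transmission time when it changes server. We reduce decisions that move $k$ chunks at once to exchanges of single chunks. Finally, we prove a P-K inequality for every vector of prices, which even clairvoyant schedules obey. This inequality is in the spirit of the cut and workload bounds of heavy-traffic theory \cite{kelly}.

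Sec.~\ref{model} describes the system and the benchmark. Sec.~\ref{alg} presents the policy and its guarantee. Sec.~\ref{lower} gives lower bounds, and Sec.~\ref{concl} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{model}
The data center has $M$ servers, each with a base station. As in \cite{source}, the servers transmit on orthogonal channels.

\subsection{Coding}
Each file is stored with its own MDS code. The \emph{type} $r$ of a request records the file and the channel gains of the user. A type has a set $S_r$ of usable servers and needs chunks from any $k_r$ distinct servers in $S_r$, where $1\le k_r\le|S_r|$. Server $j\in S_r$ needs time $p_{rj}$ to send its chunk. In the wireless model, $p_{rj}$ is the chunk length divided by $B_j\log(1+\mathrm{SNR}_{rj})$, where $B_j$ is the bandwidth. Our results allow arbitrary values. We discard unused servers, scale time so that $1\le p_{rj}\le R$, and put
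\[
P_j=\max_{r:\,j\in S_r}p_{rj},\qquad \chi=\max_{r,\;j\in S_r}P_j/p_{rj}.
\]
Differences in speed between servers do not affect $\chi$. For equal chunk lengths, $\chi=1$ without fading, and $\chi=O(\log 2M)$ when all usable links have $1\le\mathrm{SNR}\le M^{O(1)}$.

\subsection{Policy}
A \emph{schedule} decides how each server divides its time among chunks. It may preempt, postpone its choice of servers, and request extra chunks and cancel them. A policy is \emph{online} if it uses only past arrivals, and \emph{non-preemptive} if it never interrupts a transmission or shares a server between chunks.

\emph{Static probabilistic scheduling} sends each request to an independent random $k_r$-subset of $S_r$ with fixed marginals
\begin{equation}\label{marg}
0\le\pi_{rj}\le1,\qquad\textstyle\sum_{j\in S_r}\pi_{rj}=k_r .
\end{equation}
Every vector satisfying \eqref{marg} is the vector of marginals of a random $k_r$-subset \cite{xiang}. Systematic sampling produces one in linear time.

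\subsection{Queuing Model}
Requests of type $r$ arrive as independent Poisson processes of rates $\lambda_r>0$, with total rate $\Lambda$. The \emph{latency} of a request is the time from its arrival until $k_r$ of its chunks have been sent.

A \emph{clairvoyant schedule} is any schedule that is jointly stationary with the arrivals on the whole time axis and finishes every request in finite time. It may be randomized and may depend on the entire future. Let $F_r$ be the latency of a typical type-$r$ request under such a schedule, and let $A_r$ be the $k_r$ servers that complete it. The \emph{padded latency} is
\[
\hat F_r=\max\Big\{F_r,\ \max_{j\in A_r}P_j\Big\}\le\chi F_r .
\]
The padding is the time for which one other transmission can block a non-preemptive server.

\subsection{Problem Formulation}
A QoS specification is a list of targets $\alpha_{ri}\ge0$, one for each type $r$ and each integer $i\ge0$. A clairvoyant schedule \emph{meets} it if
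\begin{equation}\label{qos}
\PP(\hat F_r>2^i)\le\alpha_{ri}\qquad\text{for all }r,i .
\end{equation}
We seek an online policy that approximately meets every specification that some clairvoyant schedule meets.

\section{Probabilistic Scheduling with Linear Feedback}\label{alg}

\subsection{Assumptions}\label{asm}
There are finitely many types, and $\lambda_r,S_r,k_r,p_{rj}$ are known. The type of a request is revealed on arrival. For some known $\epsilon\in(0,1)$, there is a $\pi^\circ$ satisfying \eqref{marg} with $\sum_r\lambda_rp_{rj}\pi^\circ_{rj}\le1-\epsilon$ for every $j$. Online policies start from an empty system at time $0$.

Fix a tolerance $\delta\in(0,1]$. Let $\Gamma$ be the least power of two above $\Gamma_0MR/(\epsilon\delta)$, where $\Gamma_0$ is a large absolute constant, and set
\[
L=\log_2\Gamma,\qquad I=6L,\qquad T=2^I,\qquad \eta=1/\Gamma,\qquad\gamma=\eta\epsilon/2 .
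\]
The symbols $C,C_0,C_1$ denote absolute constants that do not depend on $\Gamma_0$. The value of $C$ may change from line to line.

\subsection{Proposed Algorithm}
\emph{Plans.} Each request receives an \emph{action} $(\ell,A)$, which consists of a deadline class $\ell\in\{0,\dots,I\}$ and a set $A$ of $k_r$ servers. A \emph{buffer} is a pair $b=(j,\ell)$ with $2^\ell\ge P_j$, and an action may use only such pairs. There are $n\le M(I+1)$ buffers. With $e_b$ denoting unit vectors in $\mathbb R^n$, an action brings the work $v_r(\ell,A)=\sum_{j\in A}p_{rj}e_{j\ell}$.

A \emph{plan} specifies the probability $x_{r\ell}$ of class $\ell$, the probability $x_{r\ell j}$ of class $\ell$ with $j\in A$, and an idle allowance $z_b$. It determines the mean work $m_r=\sum_{j,\ell}p_{rj}x_{r\ell j}e_{j\ell}$ and the service shares $s=\sum_r\lambda_rm_r+z$. We require
\begin{equation}\label{plan}
\sum_\ell x_{r\ell}=1,\quad\sum_jx_{r\ell j}=k_rx_{r\ell},\quad0\le x_{r\ell j}\le x_{r\ell},\quad z_b\ge\frac{\gamma}{I+1},\quad\sum_\ell s_{j\ell}=1-\gamma,
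\end{equation}
together with $x_{r\ell}\ge0$. The \emph{storage} of buffer $b=(j,\ell)$ is $w_b=2^\ell s_b+P_j$.

\emph{Levers.} A plan can be perturbed by three kinds of \emph{lever}. A lever $e$ has a direction $d_e$, which is its effect on the net inflow of work, and a capacity $c_e\ge0$.
\begin{itemize}
\item A \emph{swap} raises $x_{r\ell j}$ and lowers $x_{r\ell j'}$ by the same amount. Its direction is $\lambda_r(p_{rj}e_{j\ell}-p_{rj'}e_{j'\ell})$.
\item A \emph{share lever} lowers $s_{j\ell}$ and raises $s_{j\ell'}$ by the same amount. Its direction is $e_{j\ell}-e_{j\ell'}$.
\item An \emph{idle lever} raises $z_b$. Its direction is $e_b$ and its capacity is $z_b$.
\end{itemize}
For each $(r,\ell)$, the variables $x_{r\ell j}$ form a group with weights $g_j=\min\{x_{r\ell j},x_{r\ell}-x_{r\ell j}\}$. For each $j$, the shares $s_{j\ell}$ form a group with weights $g_\ell=s_{j\ell}$. There is one lever for each unordered pair in a group, and we require that
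\begin{equation}\label{deg}
\text{the levers touching a variable have total capacity at most its weight.}
\end{equation}
These constraints are linear. They hold for the \emph{canonical} capacities, which give the pair $\{a,a'\}$ the capacity $g_ag_{a'}/\sum_{a''}g_{a''}$, with $0/0=0$. Let $\D$ be the matrix with columns $d_e$. For a price vector $\phi\in\mathbb R^n$ and a time scale $\tau$, define
\[
\Phi(\phi)=\sum_ec_e|\ip{d_e}{\phi}|,\qquad\|\phi\|_\tau=\tau\Phi(\phi)+\sum_bw_b|\phi_b| .
\]
The first term measures what the levers can correct in time $\tau$. The second measures what the buffers can store.

\emph{The program.} We look for a plan, capacities, and vectors $h^\tau_r,q^\tau_r$ for $\tau=2,4,\dots,T/2$ that satisfy \eqref{plan}, \eqref{deg} and
\begin{gather}
m_r=\D h^\tau_r+q^\tau_r,\qquad
\Big(\tau\sum_r\lambda_r(h^\tau_{re})^2\Big)^{1/2}\le C_0L\tau c_e,\qquad
\Big(\tau\sum_r\lambda_r(q^\tau_{rb})^2\Big)^{1/2}\le C_0Lw_b,\label{cone}\\
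\sum_{\ell>i}x_{r\ell}\le\tfrac32\big(\alpha_{ri}+\eta\mathbf 1\{2^i<R\}\big),\qquad0\le i<I.\label{target}
\end{gather}
This is a second-order cone program.

\emph{Demotion.} To demote a plan, draw $(\ell,A)$ from it, draw an independent class $\ell'$ for the same type, and output $(\ell,A)$ or $(\max\{\ell,\ell'\},A)$ with probability $1/2$ each. Keep $z$ unchanged. The new marginals depend only on the old ones. Server loads do not change, so \eqref{plan} still holds. Every group weight and every $w_b$ is at least half its old value. Each tail probability of the class grows by a factor of at most $3/2$.

The \emph{final plan} is the demotion of the solution of the program. Each of its swap and share levers gets a quarter of the capacity in that solution plus half of the new canonical capacity. This respects \eqref{deg}.

\emph{The filter.} For the final plan, and for $0<i<I$ and $\tau=2^i$, we find matrices $H_i,G_i$ whose rows satisfy
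\begin{equation}\label{route}
\D H_i+G_i=\Id,\qquad\|(H_i)_e\|_\tau\le C_1L\tau c_e,\qquad\|(G_i)_b\|_\tau\le C_1Lw_b .
\end{equation}
This is a linear program, and Lemma~\ref{routing} shows that it is feasible. Put $H_0=0$. Let $H_I$ have the row $e_b^{\top}$ for the idle lever of $b$ and zeros elsewhere, so that $\D H_I=\Id$. Let $K=\Theta(L^6)$ be the integer fixed in \eqref{K} below, and put $t_i=K(2^i-1)$. Let $H(t)$ interpolate the values $H(t_i)=H_i$ linearly and stay constant after $t_I$. Define
\[
\dot H(t)=H(t+1)-H(t),\qquad G(t)=\Id-\D H(t),\qquad D_\ell=64K(I+1)2^\ell .
\]

\begin{algorithm}
\caption{Probabilistic Scheduling with Linear Feedback}\label{main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the final plan and the filter $H$.
\FOR{each slot $[t,t+1)$, $t=0,1,\dots$}
\STATE Compute $u(t)=-\sum_{t'<t}\dot H(t-1-t')\xi(t')$.
\STATE Clip each $u_e(t)$ to $[-c_e/2,c_e/2]$, and call the result $\hat u(t)$. Set the levers to $\hat u(t)$, obtaining $x(t),s(t),z(t)$.
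\STATE For each arrival of type $r$, independently draw $\ell$ with probability $x_{r\ell}$ and then $A$ with marginals $x_{r\ell j}(t)/x_{r\ell}$. Send it to the servers in $A$ with deadline $t+D_\ell$.
\STATE Let $a(t)\in\mathbb R^n$ be the work dispatched in the slot. Record $\xi(t)=a(t)-\sum_{r,\ell,j}\lambda_rp_{rj}x_{r\ell j}(t)e_{j\ell}$.
\ENDFOR
\STATE Whenever a server is free, it starts its waiting chunk with the earliest deadline and sends it without interruption.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{main} dispatches each request on arrival and never requests extra chunks. Only the swaps affect what it does. The shares and idle allowances are accounting devices.

\subsection{Performance Analysis}
\begin{theorem}\label{thm}
Under the assumptions of Sec.~\ref{asm}, suppose that some clairvoyant schedule meets \eqref{qos}. Then the program \eqref{plan}--\eqref{target} is feasible. If Algorithm~\ref{main} is built from any solution, the latency $F^{\rm on}_r$ of a type-$r$ request arriving at any given time satisfies
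\[
\PP\big(F^{\rm on}_r>CL^7\,2^i\big)\le3\alpha_{ri}+\delta\quad(i\ge0),\qquad
\E F^{\rm on}_r\le CL^7\Big(1+\sum_{i\ge0}2^i\alpha_{ri}\Big).
\]
The policy is obtained from one second-order cone program and $O(L)$ linear programs, each of size polynomial in $M$, $L$ and the number of types.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, the following hold.
\begin{enumerate}
\item For every clairvoyant schedule there is an instance of Algorithm~\ref{main} with
\[
\PP\big(F^{\rm on}_r>C\chi L^7t\big)\le3\,\PP(F_r>t)+\delta\qquad\text{for all types $r$ and all }t>0.
\]
\item Given weights $\omega_r\ge0$, drop \eqref{target} and minimize $\sum_{r,\ell}\omega_r2^\ell x_{r\ell}$. The resulting policy satisfies
\[
\sum_r\omega_r\E F^{\rm on}_r\le CL^7\sum_r\omega_r\E\hat F_r\le C\chi L^7\sum_r\omega_r\E F_r
\]
for every clairvoyant schedule.
\end{enumerate}
\end{corollary}

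The proof has two directions. First, every clairvoyant schedule yields a plan for which
\begin{equation}\label{pk}
\Big(\tau\sum_r\lambda_r\ip{\phi}{m_r}^2\Big)^{1/2}\le C\|\phi\|_\tau\qquad\text{for all }\phi\in\mathbb R^n,\ 1\le\tau\le T .
\end{equation}
Optimizing over $\tau$ says, roughly, that the second moment of arriving work is at most flexibility times storage. For one queue this is the relation expressed by the P-K formula. Second, oblivious routing turns these scalar inequalities into one linear controller. Only one price vector is examined at a time, so correlations among the $k$ chunks of a request cost nothing. Slowing the controller by the factor $K$ averages the noise and keeps the levers within their capacities. The details are in Appendix~\ref{proof}.

\section{Comparison with Other Policies}\label{lower}
We compare policies analytically on two families of data centers. Let $N(t)$ be the number of unfinished requests. The mean latency of an online policy is $\limsup_{\Theta\to\infty}(\Lambda\Theta)^{-1}\int_0^\Theta\E N(t)\,dt$.

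\begin{theorem}\label{low}
In each of the following systems, $k_r=1$ and some clairvoyant schedule has mean latency at most an absolute constant.
\begin{enumerate}
\item For each $\chi\ge1$ there is a system with $M=1$, $R=\chi$ and $\epsilon=1/2$ in which every non-preemptive online policy has mean latency at least $\chi/16$.
\item For each even $M\ge4$ there is a system with $R=1$ and $\epsilon=1/M$ in which every online policy has mean latency at least $\frac1{16}\ln(M/8)$. In this system static probabilistic scheduling, with any service order, has mean latency at least $M/2$.
\end{enumerate}
\end{theorem}

The logarithmic bound adapts the separation between online and offline admission control due to Spencer, Sudan and Xu \cite{ssx}. The proof is in Appendix~\ref{prooflow}. Table~\ref{tab} collects the results. In the second system, feedback lowers the mean latency from $\Omega(M)$ to $O(\log^7M)$.

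\begin{table}[h]
\centering
\caption{Worst-case ratio of mean latency to the clairvoyant optimum}\label{tab}
\begin{tabular}{|l|l|}\hline
Policy & Ratio\\\hline
Static probabilistic scheduling & $\Omega(M)$, with $R=1$ and $\epsilon=1/M$\\\hline
Any online policy & $\Omega(\log M)$, with $R=1$ and $\epsilon=1/M$\\\hline
Any non-preemptive online policy & $\Omega(\chi)$\\\hline
Algorithm~\ref{main}, for all MDS codes and placements & $O(\chi\log^7(2MR/\epsilon))$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Scope}\label{concl}
For Poisson requests with known rates and channels known on arrival, probabilistic scheduling with feedback and deadlines matches the QoS of any stationary clairvoyant schedule up to a factor $O(\chi L^7)$ in time and a small loss in probability. Among non-preemptive online policies, this worst-case factor is optimal up to the polylogarithm.

The exponent and the constants are large, and we make no claim about performance at practical system sizes. We do not know whether a preemptive online policy can remove $\chi$. We have also taken the powers and the channel law as given. Optimizing the former and learning the latter, as \cite{source} sets out to do for static policies, is a natural next step.

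\appendices
\section{Proof of Theorem~\ref{thm}}\label{proof}
We first prove six lemmas. The first extends R\"acke's theorem \cite{racke}, which treats directions of the form $e_b-e_{b'}$. We follow his reduction to tree embeddings, and a normalization removes the gains. We use the following result \cite{frt,gupta}: for every metric on $n+1$ points there is a random weighted tree on the same points whose distances are at least the given ones and, in expectation, at most $\kappa=O(\log(n+1))$ times the given ones.

\begin{lemma}\label{routing}
Let $\D$ be a matrix with $n$ rows whose columns $d_e$ include all unit vectors. Suppose that each column has one nonzero entry, or two nonzero entries of opposite signs. Let $c_e>0$ and $\|\phi\|=\sum_ec_e|\ip{d_e}{\phi}|$. Then there is a matrix $\Psi$ with $\D\Psi=\Id$ whose rows satisfy $\|\psi_e\|\le3\kappa c_e$.
\end{lemma}
\begin{IEEEproof}
After rescaling the columns we may take $c_e=1$. The function $\sum_e\omega_e\|\psi_e\|$ is convex in $\Psi$ and linear in $\omega$. By the minimax theorem on the simplex, it suffices to find, for each weight vector $\omega$, a right inverse with $\sum_e\omega_e\|\psi_e\|\le3\kappa\sum_e\omega_e$. The infimum over $\Psi$ is concave and nonnegative in $\omega$, so it suffices to treat strictly positive weights. With $\mathrm{cost}(f)=\sum_e\omega_e|f_e|$ we have
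\[
\sum_e\omega_e\|\psi_e\|=\sum_e\mathrm{cost}(\Psi d_e).
\]

Define the norm $|y|_\omega=\min\{\mathrm{cost}(f):\D f=y\}$, and note that $|d_e|_\omega\le\omega_e$. Put $y_0=0$ and $y_b=e_b/|e_b|_\omega$. Take the random tree for these $n+1$ points. For each tree edge $\{b,b'\}$ fix a cheapest $f$ with $\D f=y_b-y_{b'}$, and use $-f$ for the opposite orientation. Map $y_b$ to the sum of these vectors along the path from $b$ to $0$, and extend linearly. This is a right inverse of $\D$. Its expectation $\Psi$ satisfies
\[
\mathrm{cost}(\Psi(y_b-y_{b'}))\le\kappa|y_b-y_{b'}|_\omega\qquad(0\le b,b'\le n).
\]

If $d_e=\alpha y_b$, then $|\alpha|\le\omega_e$ and so $\mathrm{cost}(\Psi d_e)\le\kappa\omega_e$. Otherwise $d_e=\alpha y_b-\alpha'y_{b'}$ with $\alpha,\alpha'>0$. Both $y_b$ and $y_{b'}$ have norm one, so $|\alpha-\alpha'|\le\omega_e$. The identity
\[
d_e=\alpha(y_b-y_{b'})+(\alpha-\alpha')y_{b'}
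\]
now gives $\alpha|y_b-y_{b'}|_\omega\le2\omega_e$. Applying $\Psi$ to the same identity gives $\mathrm{cost}(\Psi d_e)\le3\kappa\omega_e$.
\end{IEEEproof}

Apply Lemma~\ref{routing} to the levers, with capacities $\tau c_e$, together with extra columns $e_b$ of capacity $w_b$. Levers of zero capacity get zero rows. Since $\kappa=O(L)$, this proves that \eqref{route} is feasible for every plan.

Next, fix $\phi$. For a family $X=(X_r)$ of random vectors indexed by type, write
\[
\dev X=\sum_r\lambda_r\E|\ip\phi{X_r}| .
\]
In a group with weights $g_a$, any numbers $y_a$ with weighted mean $\bar y$ satisfy
\[
\sum_ag_a|y_a-\bar y|\le2\sum_{\{a,a'\}}\frac{g_ag_{a'}}{\sum_{a''}g_{a''}}|y_a-y_{a'}| .
\]
Hence, for a plan with canonical capacities, there are centers $y_{r\ell}$ and $y_j$ such that
\begin{equation}\label{center}
\sum_{r,\ell,j}\lambda_rg_{r\ell j}|p_{rj}\phi_{j\ell}-y_{r\ell}|+\sum_{j,\ell}s_{j\ell}|\phi_{j\ell}-y_j|+\sum_bz_b|\phi_b|\le2\Phi(\phi).
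\end{equation}
Call a law of actions \emph{admissible} for a plan if it has class probabilities $x_{r\ell}$ and its marginals differ from $x_{r\ell j}$ by at most $g_{r\ell j}/2$. By \eqref{deg}, Algorithm~\ref{main} uses only laws admissible for the final plan.

\begin{lemma}\label{demote}
Let a plan have marginals $x$ and means $m_r$. Let its demotion have means $\tilde m_r$, and let $\tilde\Phi$ be defined by the canonical capacities of the demotion. If the law of $(\ell,A)$ has marginals $x$, or is admissible for the demotion, then
\[
\dev{v_r(\ell,A)-m_r}\le C\tilde\Phi(\phi).
\]
Moreover, $\dev{\tilde m_r-m_r}\le C\tilde\Phi(\phi)$.
\end{lemma}
\begin{IEEEproof}
All weights and centers in this proof belong to the demotion, and we abbreviate $\tilde\Phi=\tilde\Phi(\phi)$. Given class $\ell$, let $\tilde m_{r\ell}$ be the conditional mean work and $\pi_j$ the conditional marginals under the demotion. Under any admissible law, $\sum_j(\mathbf 1_{j\in A}-\pi_j)=0$ and
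\[
\E\big[|\mathbf 1_{j\in A}-\pi_j|\ \big|\ \ell\big]\le\tfrac52\min\{\pi_j,1-\pi_j\}.
\]
Subtracting $y_{r\ell}$ from each $p_{rj}\phi_{j\ell}$ and using \eqref{center} gives
\begin{equation}\label{within}
\dev{v_r(\ell,A)-\tilde m_{r\ell}}\le5\tilde\Phi .
\end{equation}

Now let $(\ell,A)$ and $(\ell',A')$ be independent with a common law that has marginals $x$, and put $\ell^*=\max\{\ell,\ell'\}$. The demoted law is the equal mixture of the laws of $(\ell,A)$ and $(\ell^*,A)$. Each of these is therefore at most twice the demoted law. By \eqref{within},
\[
\dev{v_r(\ell^*,A)-\tilde m_{r\ell^*}}\le10\tilde\Phi .
\]
The load of a buffer is at most its share, so \eqref{center} also gives
\[
\dev{v_r(\ell,A)-v_r(\ell^*,A)}\le\sum_r\lambda_r\E\sum_{j\in A}p_{rj}\big(|\phi_{j\ell}-y_j|+|\phi_{j\ell^*}-y_j|\big)\le8\tilde\Phi .
\]
The same two bounds hold for $(\ell',A')$, with the same $\ell^*$. Hence $\dev{v_r(\ell,A)-v_r(\ell',A')}\le36\tilde\Phi$. Jensen's inequality gives $\dev{v_r(\ell,A)-m_r}\le36\tilde\Phi$, which is the claim for marginals $x$.

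It follows that the work $v$ of a demoted action has $\dev{v-m_r}\le44\tilde\Phi$. By Jensen's inequality again, the same bound holds with $v$ replaced by $\tilde m_r$, or by its conditional mean given the class. Combining the latter with \eqref{within} proves the claim for admissible laws.
\end{IEEEproof}

\begin{lemma}\label{feas}
Every clairvoyant schedule yields a plan and capacities that satisfy \eqref{pk}. They extend to a solution of \eqref{plan}--\eqref{target} with $\alpha_{ri}=\PP(\hat F_r>2^i)$, provided that $C_0$ is large enough.
\end{lemma}
\begin{IEEEproof}
Assign to each request of the schedule the action $(\ell,A_r)$ with $\ell=\min\{I,\lceil\log_2\hat F_r\rceil\}$. Only the work of these chunks is counted, and all other server time is treated as idle. Let $\rho_b$ be the rate at which this work enters buffer $b$. By stationarity, and because every request finishes, $\rho_b$ is also the mean rate at which it is served. In particular $\rho_j:=\sum_\ell\rho_{j\ell}\le1$.

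Form a \emph{base plan} as follows. With probability $1-\eta$, use the action of a typical request of the schedule. With probability $\eta$, use class $\lceil\log_2R\rceil$ and marginals $\pi^\circ$. Divide the remainder of $1-\gamma$ equally among the buffers of each server as idle allowance. Then
\begin{equation}\label{idle}
\sum_\ell z_{j\ell}\ge(1-\eta)(1-\rho_j)+\eta\epsilon-\gamma\ge\tfrac12(1-\rho_j)+\gamma,
\end{equation}
so \eqref{plan} holds. Our plan is the demotion of the base plan, with canonical capacities. It satisfies \eqref{target}, and $\rho_b\le4s_b$. The action law of the schedule is at most twice that of the base plan. Lemma~\ref{demote} therefore shows that the work $v_r$ of a typical request of the schedule obeys
\begin{equation}\label{sched}
\dev{v_r-m_r}\le C\Phi(\phi).
\end{equation}

Consider a window of length $\tau\le T$. Let $N_r$ count its type-$r$ arrivals, let $V\in\mathbb R^n$ be the work that arrives in it, and let $U\in\mathbb R^n$ be the work served in it. Then $\E V=\E U=\tau\rho$. Put $B=V-\sum_rN_rm_r$. We have the identity
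\begin{equation}\label{balance}
X:=\sum_r(N_r-\tau\lambda_r)\ip\phi{m_r}=\ip\phi{V-U}+\ip\phi{U-\E U}-\ip\phi{B-\E B}.
\end{equation}
We bound the three terms in turn.

For $\ell<I$, work in buffer $b=(j,\ell)$ stays for at most $2^\ell$ time units. Its mean backlog is thus at most $2^\ell\rho_b$. Since $V_b-U_b$ is the change in that backlog, $\E|V_b-U_b|\le2^{\ell+1}\rho_b$. For $\ell=I$ the same bound follows from $\E(V_b+U_b)=2\tau\rho_b$. Hence the first term has mean absolute value at most $8\sum_bw_b|\phi_b|$.

For the second term, put $U_j=\sum_\ell U_{j\ell}\le\tau$ and write
\[
\ip\phi{U-\E U}=\sum_{j,\ell}(\phi_{j\ell}-y_j)(U_{j\ell}-\E U_{j\ell})+\sum_jy_j(U_j-\E U_j).
\]
Here $\E|U_b-\E U_b|\le2\tau\rho_b\le8\tau s_b$. By \eqref{idle}, $\E|U_j-\E U_j|\le2\tau(1-\rho_j)\le4\tau\sum_\ell z_{j\ell}$. Also $z_b|y_j|\le z_b|\phi_b|+s_b|\phi_b-y_j|$ for $b=(j,\ell)$. By \eqref{center}, the second term has mean absolute value at most $C\tau\Phi(\phi)$.

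The vector $B$ is the sum of $v_r-m_r$ over the arrivals in the window. Campbell's formula and \eqref{sched} bound the mean absolute value of the third term by $C\tau\Phi(\phi)$. Altogether, $\E|X|\le C\|\phi\|_\tau$.

Let $\sigma^2=\E X^2=\tau\sum_r\lambda_r\ip\phi{m_r}^2$, and put
\[
J(\phi)=\sum_{j,\ell}P_j|\phi_{j\ell}|\le\|\phi\|_\tau .
\]
Since $|\ip\phi{m_r}|\le J(\phi)$, the Poisson cumulants give $\E X^4\le3\sigma^4+J(\phi)^2\sigma^2$. If $\sigma>J(\phi)$, H\"older's inequality gives $\E|X|\ge\sigma^3/(\E X^4)^{1/2}\ge\sigma/2$. Thus $\sigma\le\max\{J(\phi),2\E|X|\}$, which proves \eqref{pk}.

Finally, take matrices satisfying \eqref{route} for this plan, and set $h^\tau_r=H_im_r$ and $q^\tau_r=G_im_r$ for $\tau=2^i$. Applying \eqref{pk} to each row gives \eqref{cone}.
\end{IEEEproof}

From now on we work with the final plan built from an arbitrary solution of \eqref{plan}--\eqref{cone}. Define
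\[
\nu_\tau(\phi)=\max\Big\{J(\phi),\ \sup\Big(\tau\sum_r\lambda_r\E\ip\phi{v_r(\ell,A)}^2\Big)^{1/2}\Big\},
\]
where the supremum is over admissible laws. This is a norm in $\phi$, and it is nondecreasing in $\tau$. Put $G_0=\Id$ and $G_I=0$.

\begin{lemma}\label{rows}
There is a $\beta=\Theta(L^2)$, with $\beta\ge2$, such that for $0\le i\le I$ and $\tau=2^i$,
\[
\nu_\tau((H_i)_e)\le\beta\tau c_e,\qquad\nu_\tau((G_i)_b)\le\beta w_b .
\]
\end{lemma}
\begin{IEEEproof}
Let $0<i<I$, and let $m'_r$ be the means of the solution before demotion. The final capacities are at least a quarter of those of the solution, and the final storages are at least half. Thus \eqref{cone} and the triangle inequality give
\[
\Big(\tau\sum_r\lambda_r\ip\phi{m'_r}^2\Big)^{1/2}\le CL\|\phi\|_\tau .
\]
For the work $v_r$ of any action, $|\ip\phi{v_r-m'_r}|\le J(\phi)$. The final capacities are at least half the canonical ones. Under an admissible law, Lemma~\ref{demote} therefore gives
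\[
\tau\sum_r\lambda_r\E\ip\phi{v_r-m'_r}^2\le\tau J(\phi)\dev{v_r-m'_r}\le C\tau J(\phi)\Phi(\phi)\le C\|\phi\|_\tau^2 .
\]
Hence $\nu_\tau(\phi)\le CL\|\phi\|_\tau$, and \eqref{route} proves the claim.

For $i\in\{0,I\}$ the nonzero rows are unit vectors. An admissible law puts load at most $3/2$ on a buffer, so $\nu_\tau(e_b)\le\max\{P_j,(3\tau P_j/2)^{1/2}\}$. This gives $\nu_1(e_b)\le2w_b$. Since $T=\Gamma^6$, $R\le\Gamma$ and $\gamma\ge\Gamma^{-2}$, it also gives $\nu_T(e_b)\le2\sqrt{TR}\le T\gamma/(I+1)\le Tz_b$.
\end{IEEEproof}

We can now fix
\begin{equation}\label{K}
\theta=1000I,\qquad K=\lceil36\,\theta I\beta^2\rceil=\Theta(L^6).
\end{equation}
We take $\Gamma_0$ large enough that $K\le\Gamma$, and so $t_I\le T^2$. Define the stored imbalance and the \emph{defect} by
\begin{gather*}
Y(t)=\sum_{t'<t}G(t-1-t')\xi(t'),\\
\Delta_b(t)=\big|(\D(\hat u(t)-u(t)))_b\big|+\big(|Y_b(t)|-Kw_b/2\big)^+,\qquad\Delta(t)=\sum_b\Delta_b(t).
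\end{gather*}
For an integer $t^*>0$, put
\[
Z(t^*)=\max_{0\le t'<t^*}\Big(\sum_{t=t'}^{t^*-1}\Delta(t)-\gamma(t^*-t')\Big)^+ .
\]

\begin{lemma}\label{defect}
For every $t^*$ we have $\E Z(t^*)\le T^{-1}$. This remains true when one extra request of a given type is inserted at a given time.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal F_t$ be the history before slot $t$, taken to be trivial for $t\le0$. Apart from the work of the extra request, $\xi(t)$ is a centered compound Poisson vector given $\mathcal F_t$. Its jumps are the work vectors of an admissible law.

There are $K2^i$ lags $t\in[t_i,t_{i+1})$. For these lags and $\tau=2^i$, Lemma~\ref{rows} gives
\[
\nu_\tau(\dot H(t)_e)\le3\beta c_e/K,\qquad\nu_\tau(G(t)_b)\le\beta w_b .
\]
Both $\dot H$ and $G$ vanish at lags $t\ge t_I$. Let $X$ be either $u_e(t)/c_e$ with $c_e>0$, or $Y_b(t)/(Kw_b)$. Apart from the extra request, $X$ is a sum of martingale differences from the last $t_I$ slots. Its Poisson jumps are at most $3\beta/K\le\min\{1/\theta,1/8\}$ in absolute value. Its total conditional variance is at most
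\[
\sum_{i<I}K2^i\cdot2^{-i}(3\beta/K)^2=9I\beta^2/K\le1/(4\theta).
\]
The extra request changes $X$ by at most $1/8$. Iterating the Poisson moment generating function, with $e^y-1-y\le y^2$ for $|y|\le1$, gives $\E[e^{\theta|X|}\mid\mathcal F_{t-t_I}]\le2e^{3\theta/8}$. Therefore
\[
\E\big[((|X|-\tfrac12)^+)^6\mid\mathcal F_{t-t_I}\big]\le720\,\theta^{-6}\cdot2e^{-\theta/8}\le e^{-\theta/8}.
\]

The defect $\Delta(t)$ is at most a weighted sum of such variables $(|X|-\frac12)^+$, with weights $c_e\|d_e\|_1$ and $Kw_b$. By \eqref{plan} and \eqref{deg}, the weights total at most
\[
3M+KM(T+(I+1)R)\le T^2 .
\]
This bound does not involve the number of types. Minkowski's inequality gives $\E[\Delta(t)^6\mid\mathcal F_{t-t_I}]\le\zeta^6$ with $\zeta=T^{-20}\le\gamma/2$.

Consider $m$ consecutive slots, and let $W_m$ be the sum of $\Delta(t)-\E[\Delta(t)\mid\mathcal F_{t-t_I}]$ over them. Within each residue class modulo $t_I$, the terms are martingale differences with $L^6$ norm at most $2\zeta$. Burkholder's inequality \cite{hall} gives $(\E W_m^6)^{1/6}\le Ct_I\zeta\sqrt m$. The conditional means sum to at most $\gamma m/2$. Hence
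\[
\E Z(t^*)\le\sum_{m=1}^{t^*}\E(W_m-\gamma m/2)^+\le\sum_{m\ge1}\frac{Ct_I^6\zeta^6m^3}{(\gamma m)^5}\le\frac{Ct_I^6\zeta^6}{\gamma^5}\le T^{-1},
\]
where $W_m$ refers to the last $m$ slots before $t^*$.
\end{IEEEproof}

The last lemma uses the standard busy-period argument for non-preemptive deadline scheduling \cite{jeffay}.

\begin{lemma}\label{edf}
Every chunk with deadline $t^*$ is finished by time $t^*+Z(t^*)$.
\end{lemma}
\begin{IEEEproof}
The definition of the levers gives $a(t)+z(t)-s(t)=\xi(t)+\D\hat u(t)$. The definition of the filter gives $Y(t+1)-Y(t)=\xi(t)+\D u(t)$. Since $z(t)\ge0$, for $t'<t''$ we obtain
\begin{equation}\label{demand}
\sum_{t=t'}^{t''-1}a_b(t)\le\sum_{t=t'}^{t''-1}s_b(t)+Kw_b+\sum_{t=t'}^{t''}\Delta_b(t).
\end{equation}
By \eqref{deg}, the perturbed shares satisfy $s_b(t)\ge s_b/2$ and $\sum_\ell s_{j\ell}(t)=1-\gamma$.

Fix a chunk at server $j$ with deadline $t^*$. Call a chunk at $j$ \emph{urgent} if its deadline is at most $t^*$. Take the last instant, no later than the arrival of our chunk, at which all urgent chunks that arrived strictly earlier are finished. Let $t'$ be the slot containing this instant. From then until our chunk finishes, the server is busy. It serves at most one non-urgent chunk, and otherwise only urgent chunks from slots $t'$ onward. If $V$ is the total work of those urgent chunks, our chunk finishes by time $t'+1+P_j+V$.

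Put $m=t^*-t'$. Our chunk arrived in slot $t'$ or later, so $m$ is at least its own $D_\ell$. Every buffer at $j$ has $2^\ell\ge P_j$. Consequently
\begin{equation}\label{minD}
\min\{D_\ell,m\}\ge64K(I+1)P_j\qquad\text{for every buffer }(j,\ell).
\end{equation}
A class with $D_\ell>m$ contributes nothing to $V$. For a class with $D_\ell\le m$, apply \eqref{demand} with $t''=t^*-D_\ell+1$. In either case, at least $\min\{D_\ell,m\}/2$ of the slots $t',\dots,t^*-1$ of that class's share are left unused. Thus
\[
V\le(1-\gamma)m-\frac14\sum_\ell s_{j\ell}\min\{D_\ell,m\}+K\sum_{\ell:D_\ell\le m}(2^\ell s_{j\ell}+P_j)+\sum_{t=t'}^{t^*-1}\Delta(t).
\]
Use $K2^\ell\le D_\ell/8$, then \eqref{minD} and $\sum_\ell s_{j\ell}\ge1/2$. The two middle terms sum to at most $-3K(I+1)P_j\le-(1+P_j)$. The chunk therefore finishes by time $t^*+\sum_{t=t'}^{t^*-1}\Delta(t)-\gamma m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
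Feasibility follows from Lemma~\ref{feas}. Consider a type-$r$ request arriving in slot $t$. By Slivnyak's theorem, the other arrivals form the original Poisson processes, so Lemma~\ref{defect} applies. All chunks of the request share the deadline $t+D_\ell$. Lemma~\ref{edf} gives
\begin{equation}\label{final}
F^{\rm on}_r\le D_\ell+Z,\qquad Z=\sum_{\ell'=0}^IZ(t+D_{\ell'}),\qquad\E Z\le\frac{I+1}{T}\le\eta .
\end{equation}
The class $\ell$ is drawn from the final plan. By \eqref{target} and one demotion,
\[
\PP(\ell>i)\le\tfrac94\big(\alpha_{ri}+\eta\mathbf 1\{2^i<R\}\big)\qquad(i\ge0).
\]
Since $D_i+1\le CL^72^i$ and $\PP(Z>1)\le\eta$, the tail probability in the theorem is at most $\frac94\alpha_{ri}+\frac{13}4\eta\le3\alpha_{ri}+\delta$. The bound on the mean follows from \eqref{final}, from $\E2^\ell=1+\sum_{i\ge0}2^i\PP(\ell>i)$, and from $\eta R\le1$. There are at most $O(M^2I)$ swaps per type and $O(MI^2)$ other levers, which gives the claim on program size.
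\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
For the first part, take $\alpha_{ri}=\PP(\hat F_r>2^i)$. The claim is trivial for $t<1$, because $F_r\ge1$. For $t\ge1$, apply Theorem~\ref{thm} with $i=\lceil\log_2(\chi t)\rceil$ and use $\hat F_r\le\chi F_r$.

For the second part, note that $\sum_i2^i\PP(\hat F_r>2^i)\le2\E\hat F_r$. The plan of Lemma~\ref{feas} therefore has objective value at most $C\sum_r\omega_r\E\hat F_r$. Demotion multiplies the objective by at most $3/2$, and \eqref{final} does not use \eqref{target}. The claim follows from \eqref{final}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{low}}\label{prooflow}
We may assume that the online policy has finite mean latency $f$. Then $\E N(\Theta)$ stays bounded along some sequence $\Theta\to\infty$, and we take limits along that sequence.

\emph{Part 1.} Take short requests of length $1$ and rate $1/4$, and long requests of length $\chi$ and rate $1/(4\chi)$. Processor sharing has mean latency $1/\Lambda\le4$. An online non-preemptive policy starts at least $\Theta/(4\chi)-O(1)$ long transmissions by time $\Theta$ in expectation. During each of them, newly arriving short requests accumulate an expected waiting time of $\chi^2/8$. Hence $\Lambda f\ge\chi/32$, and $\Lambda\le1/2$ gives $f\ge\chi/16$.

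\emph{Part 2.} Let $M=2m$, with $m$ local servers and $m$ pool servers. Type $j\in\{1,\dots,m\}$ has rate $2-1/m$ and can use local server $j$ or any pool server. All transmission times are $1$. Then $\Lambda=M-1$, and the load can be spread evenly, so $\epsilon=1/M$.

Under static scheduling each server sees Poisson arrivals. A server of load $\rho<1$ has limiting mean workload at least $\rho/(2(1-\rho))$, and an overloaded server has unbounded workload. The number of requests is at least the workload. By convexity it totals at least $\Lambda/(2\epsilon)$ in the long run, so the mean latency is at least $M/2$.

For a general online policy, call server time \emph{productive} if it is spent on a transmission that completes a request. The expected unproductive time in $[0,\Theta]$, summed over servers, is at most $(M-\Lambda)\Theta+\E N(\Theta)=\Theta+O(1)$. Put $y=4f$. By Markov's inequality, the probability that at most $y$ requests of type $j$ are present is at least $1/2-o(1)$, on average over $j$ and $t\in[0,\Theta]$. Independently of the past, no type-$j$ request arrives in $(t,t+2y]$ with probability at least $e^{-4y}$. If both events occur, local server $j$ is unproductive for at least half of that interval. Integrating over $t$ gives $1\ge me^{-16f}/4$. Hence $f\ge\frac1{16}\ln(M/8)$.

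It remains to construct the clairvoyant schedule. Use unit slots with a uniformly random offset, and serve each request no earlier than the slot after its arrival. Let $A_j(t)$ count the type-$j$ arrivals in slot $t$, and define
\[
B_j(t)=\sup_{t'\ge t}\sum_{t\le u<t'}(1-A_j(u)),\qquad B(t)=\sum_jB_j(t).
\]
The arrival rate is at least $3/2$, so $\E e^{(1-A_j(u))/2}\le e^{-0.09}$ and $\E e^{B_j(t)/2}\le C$. In slot $t$, send
\[
\min\{A_j(t),B_j(t+1)+1\}=1+B_j(t+1)-B_j(t)
\]
requests to local server $j$. Send the others to a common queue served by the pool.

By Lindley's formula, the backlog of local server $j$ at slot $t$ is at most $B_j(t)$. The backlog of the pool is at most
\[
\sup_{t'\le t}\Big(\sum_{t'\le u<t}\Big(\sum_jA_j(u)-2m+\tfrac12\Big)\Big)+\sup_{t'\le t}\Big(B(t')-\frac{t-t'}2\Big).
\]
The first supremum is that of a random walk with drift $-1/2$ and step variance $2m-1$. Its mean is at most $2m$ by Kingman's bound \cite{asmussen}. Call the second supremum $S$. The processes $B_j$ are independent, so $\E e^{S/2}\le C^m\sum_{i\ge0}e^{-i/4}$ and $\E S=O(m)$. Requests that have just arrived or are in service add $O(m)$ in expectation. The mean number of requests is therefore $O(m)$, and Little's law gives mean latency $O(1)$.\hfill$\blacksquare$

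\begin{thebibliography}{99}
\bibitem{joshi} G. Joshi, Y. Liu, and E. Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.
\bibitem{xiang} Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, ``Joint latency and cost optimization for erasure-coded data center storage,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, no.~4, 2016.
\bibitem{tail} V. Aggarwal, A. O. Al-Abbasi, J. Fan, and T. Lan, ``Taming tail latency for erasure-coded, distributed storage systems,'' arXiv:1703.08337, 2017.
\bibitem{survey} V. Aggarwal and T. Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.
\bibitem{sun} Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, ``Provably delay efficient data retrieving in storage clouds,'' arXiv:1501.01661, 2015.
\bibitem{source} S. T. Thomdapu and K. Rajawat, ``Optimizing QoS for erasure-coded wireless data centers,'' arXiv:2102.01914, 2021.
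\bibitem{ata} B. Ata and S. Kumar, ``Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies,'' \emph{Ann. Appl. Probab.}, vol.~15, 2005.
\bibitem{xie} R. Xie, Z. Scully, R. Righter, and I. Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735, 2026.
\bibitem{garg} N. Garg and A. Kumar, ``Minimizing average flow-time: Upper and lower bounds,'' in \emph{Proc. FOCS}, 2007.
\bibitem{im} S. Im, J. Kulkarni, and K. Munagala, ``Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints,'' arXiv:1404.1097, 2014.
\bibitem{bf} N. Bansal and O. N. Feldheim, ``The power of two choices in graphical allocation,'' in \emph{Proc. STOC}, 2022.
\bibitem{racke} H. R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. STOC}, 2008.
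\bibitem{kelly} F. P. Kelly and C. N. Laws, ``Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling,'' \emph{Queueing Syst.}, vol.~13, 1993.
\bibitem{ssx} J. Spencer, M. Sudan, and K. Xu, ``Queuing with future information,'' \emph{Ann. Appl. Probab.}, vol.~24, no.~5, 2014.
\bibitem{frt} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol.~69, no.~3, 2004.
\bibitem{gupta} A. Gupta, ``Steiner points in tree metrics don't (really) help,'' in \emph{Proc. SODA}, 2001.
\bibitem{hall} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{jeffay} K. Jeffay, D. F. Stanat, and C. U. Martel, ``On non-preemptive scheduling of periodic and sporadic tasks,'' in \emph{Proc. RTSS}, 1991.
\bibitem{asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
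\end{thebibliography}

\end{document}
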